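# Global Convergence of Self-attention Without Orthogonality: Isoperimetry and the Price of Non-convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer trained by gradient descent can settle on the wrong tokens even when the right ones are separable with a large margin. The known finite-time guarantee of global convergence excludes this by assuming nearly orthogonal tokens, so the number $n$ of training sequences must be small relative to the dimension $d$. We prove global convergence in the opposite regime, by a different mechanism: training can be trapped only at a wide gap in the data, and isoperimetric distributions have no such gaps.

We work with a fixed decoder and equal non-optimal token scores. For token margin $\gamma$ and Cheeger constant $h$, normalized gradient descent reaches token-selection test error $\widetilde O\big((1+\frac1{h\gamma})\frac1{\gamma^2n}\big)$ within $\widetilde O(\gamma^{-3})$ iterations, in any dimension. A lower bound, valid for every step-size rule with bounded steps, shows that the factor $1/(h\gamma)$ lost relative to the max-margin solution is tight up to a logarithm. Beyond a dimension-free sample size, the iterates converge to the max-margin solution itself. On any connected distribution with enough samples, they do so from every initialization, also with momentum. The finite-time guarantee tolerates unequal scores, with a tolerance whose dependence on the context length is optimal up to logarithms.

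## 1 Introduction

Training a self-attention layer amounts to learning which tokens to read. Tarzanagh et al. (2023a,b) showed that gradient descent (GD) on the key-query matrix favors hard selection. It converges locally to the matrix that separates the selected tokens from the others with maximum margin. The outcome one hopes for is $W_{\rm mm}$, which selects the best token of every sequence. In contrast to logistic regression (Soudry et al., 2018), however, GD may converge to a direction that selects other tokens.

Vasudeva, Deora and Thrampoulidis (2024) proved global convergence to $W_{\rm mm}$, with finite-time rates for normalized GD (NGD), under two assumptions. All non-optimal tokens of a sequence must have the same score, and tokens must be nearly orthogonal. For $n$ sequences of length $T$, their Gaussian example needs $d=\widetilde\Omega(n^2T^2)$. They ask for other sufficient conditions, for a weaker score assumption, and for a treatment of momentum. Like Tarzanagh et al., they point to overparameterization as the natural candidate.

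Attention layers, though, are usually trained on far more sequences than their embedding dimension. This raises three questions.

- **Q1:** *Can gradient methods converge globally to $W_{\rm mm}$ when tokens are correlated and $n\gg d$?*
- **Q2:** *When they miss $W_{\rm mm}$, how much test accuracy does non-convexity cost?*
- **Q3:** *Must the non-optimal scores be exactly equal?*

**Contributions.** We answer these questions in terms of the token margin $\gamma$ and the Cheeger constant $h$ of the data distribution.

For Q2, Theorem 1 shows that training abandons at most $k=\widetilde O\big((1+\frac1{h\gamma})\gamma^{-2}\big)$ sequences and has test error at most $k/n$. This holds for every initialization that places more than about $k/n$ attention on the optimal tokens. Theorem 3 gives a matching lower bound from zero initialization. Since $W_{\rm mm}$ has error $\widetilde O(1/(\gamma^2n))$, the worst-case price of non-convexity is the factor $1/(h\gamma)$.

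For Q1, Theorem 2 shows that with more samples no sequence is abandoned and the iterates converge to $W_{\rm mm}$. In a natural log-concave model, $n=\widetilde O(T\gamma^{-3}+\gamma^{-6})$ suffices in every dimension. For large enough $n$, connectedness of the support suffices, with any initialization, bounded steps and momentum.

For Q3, Theorem 4 extends the finite-time guarantee to a relative score spread of order $\gamma\min(1,h\gamma)/T$. Proposition 1 shows that the factor $1/T$ is necessary.

## 2 Preliminaries

Norms are Euclidean or Frobenius, and $\overline W=W/\|W\|$. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithms.

An example $\xi=(y,X)$ has a label $y\in\{\pm1\}$ and tokens $x_1,\dots,x_T\in\mathbb R^d$. With a fixed decoder $u$, the model and the loss on $n$ i.i.d. examples are
$$\Phi(X;W)=u^\top X^\top\mathrm{softmax}(XWx_1),\qquad L(W)=\frac1n\sum_{i=1}^n\ell\big(y_i\Phi(X_i;W)\big),$$
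where $\ell$ is continuously differentiable and $\ell'<0$. Put $\phi_\tau=x_\tau x_1^\top$. We scale the tokens so that $\|\phi_\tau-\phi_{\tau'}\|\le1$.

**Definition 1 (Scores, features and margins).** Token $\tau$ has score $r_\tau=yu^\top x_\tau$. The highest score is attained at a unique index $\mathrm{opt}$. The *features* of $\xi$ are $v_\tau=\phi_{\rm opt}-\phi_\tau$ for $\tau\ne\mathrm{opt}$. Set
$$\mu_W(\xi)=\min_{\tau\neq\rm opt}\langle W,v_\tau\rangle,\qquad \mathrm{err}(W)=\mathbb P\big(\mu_W(\xi)\le0\big).$$

Thus $\mathrm{err}(W)$ is the probability that the optimal token of a fresh sequence is not the unique most attended token. The max-margin solution is
$$W_{\rm mm}=\arg\min\|W\|\quad\text{s.t.}\quad\mu_W(\xi_i)\ge1\ \text{ for all } i.\tag{W-SVM}$$

We describe an optimizer by its step lengths $\eta_t\in(0,\eta]$, which may be chosen adaptively, and its momentum $\beta\in[0,1)$:
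$$D_{t+1}=\beta D_t-(1-\beta)\eta_t\frac{\nabla L(W_t)}{\|\nabla L(W_t)\|},\qquad W_{t+1}=W_t+D_{t+1},\qquad D_0=0.\tag{1}$$
Time is measured by $S_t=\sum_{j<t}\eta_j$. NGD has $\beta=0$ and $S_t=\eta t$.

Let $c_+$ and $c_-$ be the largest and smallest values of $|\ell'(f)|(r_{i,\rm opt}-r_{i\tau})$, over all $i$, all $\tau\ne\mathrm{opt}_i$, and all $f\in[\min_{\tau'} r_{i\tau'},r_{i,\rm opt}]$. Put
$$\kappa=c_+/c_-,\qquad A_0=\log(4\kappa n^2T^2),\qquad A=A_0+\frac{2\eta}{1-\beta}.$$
Let $M$ be a common Lipschitz constant of the maps $W\mapsto\log|\ell'(y_i\Phi(X_i;W))|$. For the exponential and logistic losses, the largest score range of a sequence is such a constant.

## 3 Training Dynamics under Isoperimetry

### 3.1 Setup

The distance between two examples is $\min_\pi\max_\tau\|v_\tau-v'_{\pi(\tau)}\|$, where $\pi$ runs over the matchings of their features. Let $P$ be the law of the unordered feature list, and let $\mathcal S$ be its support, which is compact.

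**Assumption 1 (Margin).** $\gamma:=\max_{\|W\|\le1}\min_{\xi\in\mathcal S}\mu_W(\xi)>0$.

**Assumption 2 (Equal scores).** The non-optimal tokens of each sequence have the same score.

Assumption 2 is that of Vasudeva et al., and it is vacuous for $T=2$. The next assumption replaces their orthogonality condition.

**Assumption 3 (Isoperimetry).** For every 1-Lipschitz $f$ and all $b_1<b_2$,
$$P(b_1<f<b_2)\ge h\,(b_2-b_1)\min\{P(f\le b_1),\,P(f\ge b_2)\}.$$

This follows from $P$ having Cheeger constant at least $h$, by integrating over the level sets of $f$. A Lipschitz map divides $h$ by at most its Lipschitz constant. The assumption therefore covers bounded log-concave laws on sequences with a fixed optimal position, however strongly the tokens are correlated.

Two more quantities enter the results:
$$a(W)=\frac1{c_+}\Big(\frac1n\sum_i\ell(\min_\tau r_{i\tau})-L(W)\Big),\qquad p=\inf_{\|W\|=1}P\big(\mu_W\le\gamma+\gamma^3/4\big).$$
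Under Assumption 2, $a(W)$ lies between $\bar s/\kappa$ and $\bar s$, where $\bar s$ is the average attention on the optimal training tokens. In particular, $a(0)\ge1/(\kappa T)$. The number $p$ measures the mass near the margin and is always positive (Appendix A.4).

**Example 1.** Let $e_1,e_2,u$ be orthonormal, $T\ge3$ and $\gamma\le1/16$. Draw $\mathrm{opt}$ uniformly from $\{2,\dots,T\}$ and $\zeta$ uniformly from $[-\frac14,\frac14]$. Draw $\nu_1,\dots,\nu_T$ i.i.d. from any symmetric log-concave law on the ball of radius $\frac14$ in $\{e_1,e_2,u\}^\perp$. Set
$$x_\tau=\sqrt\gamma\,e_1+\nu_\tau+\mathbf 1\{\tau=\mathrm{opt}\}(\sqrt\gamma\,e_2+\zeta u),\qquad y=\mathrm{sign}(\zeta).$$
Assumptions 1–3 hold with $h\ge c$ and $p\ge1/4$. For the exponential loss, $a(0)\ge c/T$ and $\log\kappa=O(\log n)$ with high probability (Appendix A.6).

**Condition 1.** $\beta=0$, $\ \eta\le\gamma/(4(2+M))$, and $S_t\to\infty$.

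### 3.2 Main Results

Fix $\delta\in(0,1)$ and put
$$k=C\Big(1+\frac1{h\gamma}\Big)\Big(\frac{\log(4nT)}{\gamma^2}+\log\frac2\delta\Big).$$

**Theorem 1 (Test error).** Let Assumptions 1–3 hold. With probability at least $1-\delta$, the following hold simultaneously for all runs that satisfy Condition 1 and $a(W_0)>(k+1)/n$.

(a) Some iterate with $S_t\le8\|W_0\|/\gamma+12A/\gamma^2$ has $\mathrm{err}(W_t)\le k/n$.

(b) All sufficiently late iterates have $\mathrm{err}(W_t)\le k/n$. The attention on the optimal token tends to $1$ on all but at most $k$ training sequences, and to $0$ on the others. Both limits are approached at rate $O(e^{-\gamma S_t/8})$.

The theorem amplifies accuracy from slightly above $k/n$ to $1-k/n$. From $W_0=0$ it needs $n>\kappa T(k+1)$, and NGD then takes $\widetilde O((1+M)\gamma^{-3})$ iterations. With more data, the exceptional sequences disappear.

**Theorem 2 (Implicit bias rate).** Let Assumptions 1 and 2 hold, together with one of the following.

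(i) Assumption 3 holds, $np\ge C\big(k+\gamma^{-6}\log(4nT)\big)$, and the run is as in Theorem 1.

(ii) $\mathcal S$ is connected and $n\ge n_0(P,\delta)$. The initialization, the step lengths, their bound $\eta$, and $\beta\in[0,1)$ are arbitrary.

With probability at least $1-2\delta$, all such runs satisfy, for every $t\ge1$ with $W_t\ne0$,
$$1-\langle\overline W_t,\overline W_{\rm mm}\rangle\le\epsilon_t:=\frac{4\|W_0\|}{\gamma S_t}+\frac{2A}{\gamma^2S_t}\Big(2+\log\Big(1+\frac{\gamma^2S_t}{A}\Big)\Big).$$
Whenever $\epsilon_t\le\gamma^2/8$, every optimal training token receives attention at least $1-Te^{-\gamma^2S_t/4}$.

In Example 1, case (i) applies from $W_0=0$ once $n\ge\widetilde O(T\gamma^{-3}+\gamma^{-6})$, whatever $d$ is. In case (ii), $n_0$ is a covering quantity and may be exponential in the dimension.

The next result shows that Theorem 1 is tight.

**Theorem 3 (Lower bound).** Let $\gamma\le1/40$, $h\le1/(170\gamma)$ and $n\ge\gamma^{-2}$, and use the exponential loss. There is a distribution with $T=2$, $\kappa\le2$ and $M\le1$ that satisfies Assumptions 1–3 and has the following property. With probability at least $0.9$, every run with $W_0=0$, $\beta=0$ and $\eta\le1$ satisfies
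$$\mathrm{err}(W_t)\ge c\min\Big\{1,\frac1{h\gamma^3n}\Big\}\qquad\text{for all }t.$$

### 3.3 Remarks

**The price of non-convexity.** In the regime of Theorem 3, Theorem 1 gives error $O(\log n/(h\gamma^3n))$, so the two bounds match up to one logarithm. The standard margin bound, which also follows from Lemma 4, gives $\mathrm{err}(W_{\rm mm})=\widetilde O(1/(\gamma^2n))$ for every $h$. Gradient training can thus be worse than (W-SVM) by the factor $1/(h\gamma)$, and no choice of bounded steps prevents this.

**Step-size rules.** Let Assumption 2 hold.

- GD with constant step size $\alpha$ has $\eta_t\le\alpha c_+$. It also has $S_t\to\infty$, since otherwise $W_t$ would converge to a stationary point, and Lemma 1 shows that there is none.
- The Polyak step with capped length is $\eta_t=\min\{\eta,(L-\inf L)/(2\|\nabla L\|)\}$. We have $\|\nabla L\|\le c_+(1-\bar s)$ and $L-\inf L\ge c_-(1-\bar s)$. Hence $\eta_t\ge\min\{\eta,1/(2\kappa)\}$.

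For NGD and for the capped Polyak step, Theorem 2 therefore gives $\|\overline W_t-\overline W_{\rm mm}\|=\widetilde O(t^{-1/2})$. This is the rate that Vasudeva et al. obtain for NGD under orthogonality.

### 3.4 Proof Sketch of Theorems 1 and 2

The negative gradient is a positive multiple of an average $G$ of features. The average is dominated by the sequences whose attention is least decided, whether they are right or wrong. Every feature has correlation at least $\gamma$ with the population separator, so $W_t$ advances along that separator at rate at least $\gamma$.

The norm must keep up. Hence at some time $\langle G,W_t\rangle\gtrsim\gamma\|W_t\|$, and then even the least decided sequence has $|\mu_{W_t}|\gtrsim\gamma\|W_t\|$. So a slab of width about $\gamma$ around the decision boundary contains no training sequence.

An empty slab of this width has population mass $\widetilde O(1/(\gamma^2n))$, in any dimension. By isoperimetry, one of its two sides has mass at most $k/n$. Since the loss decreases, the small side is the side of the errors. This gives Theorem 1.

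For Theorem 2(i), suppose a direction abandons a few sequences and has margin $\gamma$ on the rest. Averaging it with the population separator gives margin above $\gamma+\gamma^3/2$ on almost all of the data. This contradicts the definition of $p$. In case (ii), a large sample leaves no empty slab with data on both sides. In both cases $\langle G,W_t\rangle$ never exceeds the optimal margin times $\|W_t\|$, up to a constant, and a perceptron potential gives the rate.

## 4 Training Dynamics with Unequal Scores

### 4.1 Setup

We now drop Assumption 2. Define the *score spread* $\vartheta$ as the least number such that, almost surely,
$$|r_\tau-r_{\tau'}|\le\vartheta\,(r_{\rm opt}-r_{\tau''})\qquad\text{for all non-optimal }\tau,\tau',\tau''.$$
In this section, $\kappa$ is a deterministic upper bound on $c_+/c_-$. Put
$$R=\frac{24(A_0+1)}\gamma,\qquad H=1+\frac{2R}h,\qquad K=32R^2\log(4nT)+8\log\frac{12}\delta.$$

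### 4.2 Main Results

**Theorem 4 (Unequal scores).** Let Assumptions 1 and 3 hold, with $\vartheta\le\gamma/(1600\kappa^2TH)$ and $n\ge200\kappa THK$. With probability at least $1-\delta$, every run from $W_0=0$ that satisfies Condition 1 has an iterate with $S_t\le54(A_0+1)/\gamma^2$ and
$$\mathrm{err}(W_t)\le\frac{100HK}n=\widetilde O\Big(\Big(1+\frac1{h\gamma}\Big)\frac1{\gamma^2n}\Big).$$

The tolerance does not depend on $d$, and it depends on $n$ only logarithmically. Its dependence on $T$ cannot be improved, even for a point mass, which satisfies Assumption 3 for every $h$.

**Proposition 1.** Let $T=2N+1$ with $N\ge12$. There is a single sequence with $\gamma\ge1/4$, $\vartheta\le12/N$ and, for the exponential loss, $\kappa\le2e$, such that every run with $W_0=0$ and $\beta=0$ has $\mathrm{err}(W_t)=1$ for all $t$.

### 4.3 Proof Sketch of Theorem 4

Unequal scores add a gradient term coming from pairs of non-optimal tokens. It is dangerous because it persists on sequences whose optimal token gets no attention. Isoperimetry shows that the number of such sequences is at most a polynomial factor times the number of undecided ones, until the error has reached the statistical floor. Up to that time, the useful part of the gradient dominates.

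## 5 Related Work

**Implicit bias of attention.** Tarzanagh et al. (2023a,b) introduced (W-SVM) and proved local convergence. They obtained global convergence for a single sequence, and under a condition on the initial gradient. Vasudeva et al. (2024) is the closest work. We use its setting and the observation, found in all three papers, that under Assumption 2 the negative gradient correlates positively with every separator.

Sheen et al. (2024) study separate key and query matrices, and Julistiono et al. (2024) study mirror descent. For next-token prediction, Li et al. (2024) obtain global convergence from a convex loss, and Huang et al. (2024) give finite-time rates for two-stage training. Gonon et al. (2026) prove max-margin convergence in a Gaussian retrieval task, conditional on the loss vanishing. Goel et al. (2026) prove global convergence for a regression task using preconditioning. We know of no earlier result that links token selection to isoperimetry, or that determines the test error lost to spurious directions.

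**Non-convex classification.** For $T=2$, our objective is a sigmoid-type loss on linear features. Mei et al. (2018) analyze the landscape of such losses on bounded sets. Diakonikolas et al. (2020) show that stationary points of a sigmoid surrogate are near-optimal under density bounds on two-dimensional marginals. Their argument also rests on the gradient being concentrated in a band around the boundary. Our distributions need no density, the iterates are unconstrained, and the bounds are dimension-free.

Wei et al. (2021) use a related expansion property of data to analyze self-training. Zhang et al. (2017) use a Cheeger constant in parameter space, rather than data space, to analyze Langevin dynamics. Lemma 2 adapts the perceptron potential (Novikoff, 1962), as used for margin rates by Ji and Telgarsky (2021). Lemma 4 combines classical symmetrization with the covering argument of Zhang (2002).

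## 6 Conclusion and Future Work

Enough data can play the role previously given to overparameterization. Self-attention converges globally when the data distribution has no wide gap, and the Cheeger constant determines the worst-case cost of non-convexity.

Several questions remain. Our decoder is fixed, and we assume a hard margin. Theorem 1(b) does not bound the time after which all iterates are accurate, and Theorem 4 controls only one iterate. We have not optimized the exponent in $\gamma^{-6}$. Features are invariant under $(y,X)\mapsto(-y,-X)$, so antipodal classes count as one cluster, but other well-separated mixtures are not covered. Treating those mixtures, and joint training of the decoder, are natural next steps.

## Appendix A. Training under Isoperimetry

### A.1 Preliminaries

Let $U$ be a unit matrix attaining the maximum in Assumption 1. Put $\gamma_n=1/\|W_{\rm mm}\|$, so that $\gamma\le\gamma_n\le1$.

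Write $s_{i\tau}$ for the attention weights, and abbreviate $s_i=s_{i,\rm opt}$ and $\mu_i=\mu_W(\xi_i)$. Let $\sigma$ be the logistic function, and define
$$m_W(\xi)=-\log\sum_{\tau\ne\rm opt}e^{-\langle W,v_\tau\rangle},\qquad m_i=m_W(\xi_i),\qquad z=\sum_is_i(1-s_i).$$
Then $s_i=\sigma(m_i)$ and $\mu_W-\log T\le m_W\le\mu_W$. Both $\mu_W$ and $m_W$ are 1-Lipschitz in the sup norm of the numbers $\langle W,v_\tau\rangle$. Hence both are $\|W\|$-Lipschitz in $\xi$.

With $\ell_i'=\ell'(y_i\Phi(X_i;W))$, differentiation gives
$$-\nabla L=\frac1n\sum_i|\ell_i'|\sum_{\tau<\tau'}s_{i\tau}s_{i\tau'}(r_{i\tau}-r_{i\tau'})(\phi_{i\tau}-\phi_{i\tau'}).\tag{2}$$
The pairs that contain the optimal token contribute $\sum_{i,\tau} w_{i\tau}v_{i\tau}$, where $w_{i\tau}=\frac1n|\ell'_i|(r_{i,\rm opt}-r_{i\tau})s_is_{i\tau}$. Put $Z=\sum w_{i\tau}$ and $G=\sum w_{i\tau}v_{i\tau}/Z$. Let $J$ be the sum of the absolute coefficients of the other pairs. Then
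$$-\nabla L=Z(G+E),\qquad\|E\|\le\frac JZ\le\frac{\vartheta\kappa\sum_i(1-s_i)}z,\qquad\frac{c_-z}n\le Z\le\frac{c_+z}n.\tag{3}$$
Under Assumption 2, $\vartheta=0$ and $E=0$.

Let $\Delta_i$ be the score range of sequence $i$. The quantity $y_i\Phi-\min_\tau r_{i\tau}$ lies in $[\Delta_is_i,\Delta_i(s_i+\vartheta)]$. The mean value theorem then gives
$$\bar s/\kappa\le a(W)\le\bar s+\vartheta.\tag{4}$$

Call $W$ *$\theta$-decisive* if $|\mu_i|>\theta\|W\|$ for all $i$. Such a matrix *keeps* the sequences with $\mu_i>0$ and *abandons* the others.

We use two published facts about Cheeger constants.

- **(F1)** (Bobkov and Houdré, 1997.) A law on $\mathbb R$ with density $f$ and distribution function $F$ has Cheeger constant $\operatorname{ess\,inf}f/\min(F,1-F)$. A Euclidean product measure has Cheeger constant at least $1/(2\sqrt6)$ times the smallest constant of its factors.
- **(F2)** (Kannan et al., 1995.) A log-concave law on the unit ball has Cheeger constant at least $c$.

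### A.2 Key Lemmas

**Lemma 1 (Gradient).** We have $\|G\|\le1$, $\langle G,U\rangle\ge\gamma$, $\langle G,\overline W_{\rm mm}\rangle\ge\gamma_n$, and
$$\langle G,W\rangle\le\log\Big(\kappa T\sum_is_i^2\Big/z\Big).\tag{5}$$
If $\langle G,W\rangle>\theta\|W\|+A_0$ for some $\theta>0$, then $W$ is $\theta$-decisive and keeps at least one sequence. Moreover, it keeps at least $\sum_is_i-1$ sequences.

*Proof.* The first three claims hold because $G$ is a convex combination of features. By Jensen's inequality and the identity $s_{i\tau}e^{\langle W,v_{i\tau}\rangle}=s_i$,
$$e^{\langle G,W\rangle}\le\frac1Z\sum_{i,\tau}w_{i\tau}e^{\langle W,v_{i\tau}\rangle}\le\frac{c_+T\sum_is_i^2}{c_-z}.$$
This is (5).

Now suppose $\langle G,W\rangle>\theta\|W\|+A_0$. If all $m_i\le0$, then $\sum s_i^2\le z$, and (5) contradicts this supposition. So some $m_i$ is positive.

Since $z\ge\frac14e^{-\min_i|m_i|}$, (5) also gives $\min_i|m_i|>\theta\|W\|+\log(nT)$. Therefore each $\mu_i$ has the sign of $m_i$, and $|\mu_i|>\theta\|W\|$. Abandoned sequences have $s_i\le e^{m_i}\le1/n$, so together they contribute at most $1$ to $\sum s_i$. ∎

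**Lemma 2 (Potential).** Let $V_{j+1}=V_j+\lambda_j\Gamma_j$, where $\lambda_j>0$, $\|\Gamma_j\|\le2$ and $\|\lambda_j\Gamma_j\|\le\eta$. Let $\theta,B>0$, and suppose that $\langle\Gamma_j,V_j\rangle+\eta\le\theta\|V_j\|+B$ for all $j<t$. With $\Lambda_t=\sum_{j<t}\lambda_j$ and $b=B/\theta$,
$$\|V_t\|\le\|V_0\|+\theta\Lambda_t+b\big(1+\log(1+\theta\Lambda_t/b)\big).\tag{6}$$
If also $\langle\Gamma_j,U\rangle\ge2\theta$ for all $j<t$, then
$$\theta\Lambda_t\le4\|V_0\|+3b,\qquad\|V_t\|\le7\|V_0\|+6b.\tag{7}$$

*Proof.* Let $Q_t$ be the right side of (6). Clearly $\|V_0\|\le Q_0$. Since $\|\lambda_j\Gamma_j\|^2\le2\eta\lambda_j$,
$$\|V_{j+1}\|^2\le(\|V_j\|+\theta\lambda_j)^2+2\theta b\lambda_j.$$
Suppose $\|V_j\|\le Q_j$. Using $Q_j+\theta\lambda_j\ge b+\theta\Lambda_{j+1}$ and then $1-1/x\le\log x$, we get
$$\|V_{j+1}\|\le Q_j+\theta\lambda_j+\frac{b\theta\lambda_j}{b+\theta\Lambda_{j+1}}\le Q_{j+1}.$$
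This proves (6). For (7), combine (6) with $\|V_t\|\ge2\theta\Lambda_t-\|V_0\|$ and $1+\log(1+x)\le(3+x)/2$. ∎

**Lemma 3 (Descent).** The function $\log Z$ is $(2+M)$-Lipschitz. Under Condition 1, if $J\le\gamma Z/8$ at $W_t$, then
$$L(W_{t+1})\le L(W_t)-\gamma\eta_tZ(W_t)/4.$$

*Proof.* We have $\|\nabla\log s_{i\tau}\|\le1$. So the logarithm of each nonzero absolute coefficient in (2) is $(2+M)$-Lipschitz, and so is $\log Z$. Along one step, the gradient therefore changes by at most $(e^{\gamma/4}-1)(Z+J)\le9\gamma Z/16$. On the other hand, $\|\nabla L(W_t)\|\ge7\gamma Z/8$. Integrating along the step gives the claim. ∎

**Lemma 4 (Uniform deviations).** Let $f_W$ denote either $\mu_W$ or $m_W$. Fix $R\ge\rho>0$ and an interval $I$, with closed $\rho$-neighborhood $I^\rho$. Put $N_W(I)=\#\{i:f_W(\xi_i)\in I\}$ and $K=32(R/\rho)^2\log(4nT)+8\log(4/\delta)$. With probability at least $1-\delta$, all $\|W\|\le R$ satisfy
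$$nP(f_W\in I)\le4N_W(I^\rho)+K,\qquad N_W(I)\le4nP(f_W\in I^\rho)+K.$$

*Proof.* Draw an independent second sample, with counts $N'_W$.

If the first inequality fails at $W$, then $nP(f_W\in I)>8$. By Chebyshev's inequality, $N'_W(I)\ge nP(f_W\in I)/2$ with probability at least $1/2$. If the second inequality fails at $W$, Markov's inequality gives $N'_W(I^\rho)\le2nP(f_W\in I^\rho)$ with probability at least $1/2$. The two samples are exchangeable. So each failure has probability at most twice that of the event
$$\mathcal E=\{\exists\,\|W\|\le R:\ N'_W(I)>2N_W(I^\rho)+K/2\}.$$

Condition on the unordered pairs $\{\xi_i,\xi'_i\}$. Given $W$, start from $\widehat W=0$. While some feature $v$ of the two samples has $|\langle W-\widehat W,v\rangle|>\rho/2$, add $\pm\rho v/2$ to $\widehat W$, with the sign of that inner product. Each addition lowers $\|W-\widehat W\|^2$ by more than $\rho^2/4$. So the process ends in a fixed set of at most $(4nT)^{4R^2/\rho^2}$ matrices, with $|f_W-f_{\widehat W}|\le\rho/2$ on both samples.

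On $\mathcal E$, some matrix of this set therefore has
$$Y:=N'_{\widehat W}(I^{\rho/2})-2N_{\widehat W}(I^{\rho/2})>K/2.$$
For fixed $\widehat W$, the pairs contribute to $Y$ independently. Each contribution is $0$, is $-1$, or is uniform on $\{1,-2\}$. Since $(e^{1/4}+e^{-1/2})/2<1$, we have $\mathbb Ee^{Y/4}\le1$, and so $\mathbb P(Y>K/2)\le e^{-K/8}$. A union bound gives $\mathbb P(\mathcal E)\le\delta/4$. ∎

**Lemma 5 (Isoperimetry of the sample).** Let Assumption 3 hold, let $f_W$ be as in Lemma 4, and fix $R\ge1$. Put $H=1+2R/h$ and $K=32R^2\log(4nT)+8\log(12/\delta)$. Let $N_+$, $N_0$ and $N_-$ count the training sequences with $f_W>2$, $|f_W|\le2$ and $f_W<-2$. With probability at least $1-\delta$, every $\|W\|\le R$ satisfies
$$N_+\le H(4N_0+K)\qquad\text{or}\qquad\max\{N_-,\,n\cdot\mathrm{err}(W)\}\le H(4N_0+K).$$

*Proof.* Apply Lemma 4 with $\rho=1$ and confidence $\delta/3$ to the intervals $[-1,1]$, $[2,\infty)$ and $(-\infty,-2]$. This gives
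$$nP(|f_W|\le1)\le4N_0+K,\qquad N_\pm\le4nP(\pm f_W\ge1)+K.$$
Assumption 3, applied to $f_W/R$, gives
$$n\min_\pm P(\pm f_W\ge1)\le\frac R{2h}(4N_0+K).$$
If the minimum is attained at $+$, the first alternative follows. Otherwise the second follows, because $\mathrm{err}(W)\le P(f_W\le-1)+P(|f_W|\le1)$. ∎

**Corollary 1 (All or nothing).** With probability at least $1-\delta$, every $(\gamma/10)$-decisive $W$ that keeps more than $k$ sequences abandons at most $k$ sequences and has $\mathrm{err}(W)\le k/n$.

*Proof.* Rescale $W$ to norm $R=20/\gamma$ and apply Lemma 5 to $\mu_W$. Then $N_0=0$, and $HK\le k$ if the constant in $k$ is large enough. ∎

### A.3 Proof of Theorem 1

Work on the event of Corollary 1. Subscripts $t$ denote values at $W_t$. By Lemma 3 the loss decreases, so (4) gives
$$\sum_is_i(W_t)\ge n\,a(W_0)>k+1\qquad\text{for all }t.\tag{8}$$

**(a)** We have $W_{t+1}=W_t+\lambda_tG_t$ with $\lambda_t=\eta_t/\|G_t\|\ge\eta_t$. Apply Lemma 2 with $\theta=\gamma/2$ and $B=A$. Since $\Lambda_t\ge S_t\to\infty$, (7) shows that the inequality $\langle G_t,W_t\rangle\le\theta\|W_t\|+A_0$ must fail at some time. At the first such time, (7) gives
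$$S_t\le\Lambda_t\le8\|W_0\|/\gamma+12A/\gamma^2.$$
By Lemma 1 and (8), this iterate is $(\gamma/2)$-decisive and keeps more than $k$ sequences. Corollary 1 applies.

**(b)** Put $F_t=L(W_t)-\lim_jL(W_j)$, so that $F_t\to0$. By Lemma 3,
$$F_t\ge\frac\gamma4\sum_{j\ge t}\eta_jZ_j\ge\frac{\gamma Z_t}4\sum_{j\ge t}\eta_je^{-(2+M)(S_j-S_t)}\ge\frac{\gamma Z_t}{4(2+M)}.\tag{9}$$
The last step compares a left Riemann sum with its integral.

Hence $Z_t\to0$, and $|m_i|\to\infty$ for every $i$. Each $m_i$ changes by at most $\eta$ per step, so its sign is eventually constant. Thus each $s_i$ tends to $0$ or to $1$.

Split $F_t$ into the contributions of the individual sequences. Those with $s_i\to0$ contribute negative amounts. For a sequence with $s_i\to1$, the mean value theorem shows that the ratio of its contributions to $F_t$ and to $Z_t$ tends to $1$. So eventually $F_t\le2Z_t$, and Lemma 3 gives $F_{t+1}\le(1-\gamma\eta_t/8)F_t$.

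Together with (9), this yields $Z_t=O(e^{-\gamma S_t/8})$. By (3), this is the claimed saturation rate, and it implies $\min_i|m_i|\ge\gamma S_t/8-O(1)$. Since $\|W_t\|\le\|W_0\|+S_t$, all late iterates are $(\gamma/10)$-decisive. They keep exactly the sequences with $s_i\to1$, and by (8) there are more than $k$ of these. Corollary 1 finishes the proof. ∎

### A.4 Proof of Theorem 2

First, $p>0$. For each unit $W$, the open set $\{\mu_W<\gamma+\gamma^3/8\}$ meets $\mathcal S$, so it has positive mass. It is contained in $\{\mu_{W'}\le\gamma+\gamma^3/4\}$ whenever $\|W'-W\|\le\gamma^3/8$. Compactness of the sphere gives $p>0$.

We claim that in both cases
$$\langle G_t,W_t\rangle\le\gamma_n\|W_t\|+A_0\qquad\text{for all }t.\tag{10}$$
Suppose that (10) fails at $W=W_t$. By Lemma 1, $W$ is $\gamma_n$-decisive and keeps some sequence. It also abandons one, since otherwise its margin would exceed the maximum $\gamma_n$.

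*Case (i).* By Lemma 1, (8) and Corollary 1, $W$ abandons at most $k$ sequences. An abandoned sequence has a feature $v$ with $\langle\overline W,v\rangle<-\gamma$ and $\langle U,v\rangle\ge\gamma$. Hence $\|\overline W-U\|\ge2\gamma$, and $W'=(\overline W+U)/2$ satisfies $\|W'\|^2\le1-\gamma^2$.

The margin $\mu_W$ is concave in $W$, so $\mu_{W'}\ge\gamma$ on every kept sequence. In particular $W'\ne0$. On every kept sequence, the unit matrix $\overline{W'}$ then has margin at least
$$\gamma/\sqrt{1-\gamma^2}>\gamma+\gamma^3/2.$$
Apply Lemma 4 with $R=1$, $\rho=\gamma^3/4$ and $I=(-\infty,\gamma+\gamma^3/4]$. Outside a fixed event of probability $\delta$, it gives
$$np\le4k+512\gamma^{-6}\log(4nT)+8\log(4/\delta).$$
This contradicts the hypothesis on $np$.

*Case (ii).* Cover $\mathcal S$ by $N$ balls of radius $\gamma/4$ centered in $\mathcal S$. Let $p_0>0$ be their smallest mass, and put $n_0=p_0^{-1}\log(N/\delta)$. With probability at least $1-\delta$, every ball contains a training sequence.

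The function $\mu_W$ takes both signs on the connected set $\mathcal S$, so it vanishes at some point of $\mathcal S$. A training sequence lies within $\gamma/2$ of that point, and it has $|\mu_i|\le\gamma\|W\|/2$. This contradicts decisiveness, and (10) is proved.

*The rate.* Put $V_t=W_t+\beta D_t/(1-\beta)$ and $\omega=\beta\eta/(1-\beta)$. By (1), $\|V_t-W_t\|\le\omega$ and $V_{t+1}=V_t+\lambda_tG_t$ with $\lambda_t=\eta_t/\|G_t\|$. By (10),
$$\langle G_t,V_t\rangle+\eta\le\gamma_n\|V_t\|+A_0+2\omega+\eta\le\gamma_n\|V_t\|+A.$$
Put $x=\gamma_n^2\Lambda_t/A$. Lemma 1 and (6) give
$$\langle W_t,\overline W_{\rm mm}\rangle\ge\gamma_n\Lambda_t-\|W_0\|-\omega,$$
$$\|W_t\|-\langle W_t,\overline W_{\rm mm}\rangle\le2(\|W_0\|+\omega)+\frac A{\gamma_n}\big(1+\log(1+x)\big).$$

If $\gamma_n\Lambda_t\ge2(\|W_0\|+\omega)$, then $\|W_t\|\ge\gamma_n\Lambda_t/2$. Dividing by $\|W_t\|$ gives
$$1-\langle\overline W_t,\overline W_{\rm mm}\rangle\le\frac{4(\|W_0\|+\omega)}{\gamma_n\Lambda_t}+\frac{2(1+\log(1+x))}x.$$
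In the other case, the right side exceeds $2$ and the inequality is trivial. The right side decreases in $\gamma_n$ and in $\Lambda_t$. Since $\gamma_n\ge\gamma$, $\Lambda_t\ge S_t$ and $\omega\le A/2$, it is at most $\epsilon_t$.

Finally, suppose $\epsilon_t\le\gamma^2/8$. Then we are in the first case, so $\|W_t\|\ge\gamma S_t/2$. Also $\|\overline W_t-\overline W_{\rm mm}\|\le\gamma/2$. Hence $\mu_i\ge\gamma^2S_t/4$, and $1-s_i\le Te^{-\mu_i}$ gives the last claim. ∎

### A.5 Proof of Theorem 3

**The distribution.** Put $\varepsilon=10^{-8}\min\{1,1/(h\gamma^3n)\}$ and $\omega=10h\gamma\le1/17$. Let the scalar $\chi$ have density $\varepsilon$ on $[-16,-15]$ and density $\omega\varepsilon$ on $(-15,2)$. Spread its remaining mass uniformly on $[2,3]$. Independently, let $\nu$ be uniform on the centered cube of side $D^{-1/2}$ in $\mathbb R^D$.

In $\mathbb R^{D+3}$, set
$$q=(1,0,0,0),\qquad\psi=(0,\gamma\chi,\gamma,\nu),\qquad x_1=q,\qquad x_2=q+\psi.$$
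Take $y=1$, and let $u$ be the third basis vector. Negating $(y,X)$ with probability $1/2$ balances the labels and changes nothing below.

The scores are $0$ and $\gamma$, so $\kappa=e^\gamma\le2$ and $M\le1$. The only feature is $\psi q^\top$, which has norm at most $1$. The margin is exactly $\gamma$, because $(\chi,\nu)=0$ lies in the support.

By (F1), $\gamma\chi$ has Cheeger constant at least $\omega/(2\gamma)=5h$, and each coordinate of $\nu$ has Cheeger constant $2\sqrt D$. For large $D$, the product therefore satisfies Assumption 3.

**The sample.** Let $\mathcal I_1$, $\mathcal I_2$ and $\mathcal I_3$ index the samples with $\chi_i$ in $[2,3]$, in $(-15,2)$ and in $[-16,-15]$, respectively. As $D\to\infty$, the Gram matrix of the $\nu_i$ tends to $I/12$ in probability. Use this together with Markov's inequality. For large $D$, with probability at least $0.9$,
$$|\mathcal I_2|\le\frac1{28800\gamma^2},\qquad|\mathcal I_3|\le\frac n{144},\qquad\Big|\langle\nu_i,\nu_j\rangle-\tfrac1{12}\mathbf 1_{i=j}\Big|\le\min\Big\{\gamma^2,\frac1{48n}\Big\}.$$
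On this event $|\mathcal I_1|\ge3n/4$, and the Gram matrix has all eigenvalues at least $1/16$.

**An invariant.** We have $W_t=\sum_i\alpha_i\psi_iq^\top$ with $\alpha_i\ge0$. Put $\Lambda=\sum_i\alpha_i$ and $\Xi=\sum_i\alpha_i\chi_i$. One step adds $\lambda\pi_i$ to $\alpha_i$ and $\lambda$ to $\Lambda$. Here $\pi$ is a probability vector with $\pi_i/\pi_j\le2\sigma'(m_i)/\sigma'(m_j)$. Moreover,
$$m_i=\gamma^2\chi_i\Xi+\alpha_i/12+o_i,\qquad0\le o_i\le2\gamma^2\Lambda.\tag{11}$$
We prove by induction on $t$ that
$$\alpha_i\le800\gamma^2\Lambda\ \ (i\in\mathcal I_2),\qquad\alpha_i\le4\Lambda/n\ \ (i\in\mathcal I_3).\tag{12}$$

This holds at $t=0$. Given (12), the sets $\mathcal I_2$ and $\mathcal I_3$ together carry weight at most $\Lambda/18$. Hence $\Lambda\le\Xi\le3\Lambda$.

At least $n/2$ indices $j\in\mathcal I_1$ have $\alpha_j\le4\Lambda/n$. By (11) and $n\ge\gamma^{-2}$, these satisfy $0\le m_j\le12\gamma^2\Lambda$. Comparing with them gives, for every $i$,
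$$\pi_i\le\frac4n\cdot\frac{\sigma'(m_i)}{\sigma'(12\gamma^2\Lambda)}.$$

For $i\in\mathcal I_3$, (11) gives $m_i\le-12\gamma^2\Lambda$. So $\pi_i\le4/n$, and the bound in (12) persists. For $i\in\mathcal I_2$ there are three cases.

- If $\alpha_i\ge684\gamma^2\Lambda$, then $m_i\ge\alpha_i/12-45\gamma^2\Lambda\ge12\gamma^2\Lambda$. So $\pi_i\le4/n\le4\gamma^2$.
- If $12\gamma^2\Lambda\le1$, then $\pi_i\le\frac4n\sigma'(0)/\sigma'(1)\le6\gamma^2$.
- Otherwise, use $1\ge\eta_t\ge\|\sum_j\lambda\pi_j\nu_j\|\ge\lambda\pi_i/4$. The new value of $\alpha_i$ is at most $684\gamma^2\Lambda+4\le732\gamma^2\Lambda$.

In each case (12) persists.

**The error.** A fresh sample with $\chi\le-15$ has
$$\mu_{W_t}\le-14\gamma^2\Lambda+\Big\langle\nu,\sum_j\alpha_j\nu_j\Big\rangle.$$
The last term is symmetrically distributed. Hence $\mathrm{err}(W_t)\ge\varepsilon/2$ for all $t$. ∎

### A.6 Verification of Example 1

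All tokens have norm at most $1/2$. The optimal token has score $|\zeta|$, and the others have score $0$. The features are
$$v_\tau=(\sqrt\gamma\,e_2+\zeta u+\nu_{\rm opt}-\nu_\tau)(\sqrt\gamma\,e_1+\nu_1)^\top,$$
so $\langle e_2e_1^\top,v_\tau\rangle=\gamma$.

Fix $\tau\notin\{1,\mathrm{opt}\}$. Negating $(\zeta,\nu_{\rm opt},\nu_\tau)$, or $\nu_1$, or both, preserves the law. The four resulting versions of $v_\tau$ average to $\gamma e_2e_1^\top$. Hence $P(\mu_W\le\gamma)\ge1/4$ for every unit $W$. So the margin equals $\gamma$, and $p\ge1/4$.

The law of the feature list does not depend on the position of the optimal token. It is an $O(1)$-Lipschitz image of the law of $(\zeta,\nu_1,\dots,\nu_T)$. Facts (F1) and (F2) then give $h\ge c$.

For the exponential loss, $\kappa\le C/\min_i|\zeta_i|$ and $a(0)\ge\frac c{nT}\sum_i|\zeta_i|$. These give the remaining claims.

## Appendix B. Unequal Scores

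### B.1 Proof of Theorem 4

Work on the event of Lemma 5 for $f_W=m_W$. Consider any $W$ with $\|W\|\le R$ and $L(W)\le L(0)$. Since $\vartheta\le1/(2\kappa T)$, (4) gives
$$\sum_is_i\ge\frac n{2\kappa T}.\tag{13}$$

Because $\sigma'(2)>1/10$ and $\sigma(-2)>1/10$,
$$N_0\le10z,\qquad\sum_is_i\le N_++10z,\qquad\sum_i(1-s_i)\le N_-+10z.$$
Put $Q=50H(z+K)$. Lemma 5 then gives
$$\sum_is_i\le Q\qquad\text{or}\qquad\max\Big\{\sum_i(1-s_i),\ n\cdot\mathrm{err}(W)\Big\}\le Q.\tag{14}$$

*Suppose $z<K$.* Then $Q<100HK$. By (13) and $n\ge200\kappa THK$, the first alternative in (14) is impossible. So $\mathrm{err}(W)\le100HK/n$.

*Suppose $z\ge K$.* Then $Q\le100Hz$. The first alternative and (13) give $n\le2\kappa TQ$. So under either alternative, $\sum_i(1-s_i)\le200\kappa THz$. By (3),
$$\|E\|\le J/Z\le200\vartheta\kappa^2TH\le\gamma/8.$$
Since $z\ge1$, (5) gives $\langle G,W\rangle\le A_0$. Thus $\Gamma=G+E$ satisfies
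$$\|\Gamma\|\le9/8,\qquad\langle\Gamma,U\rangle\ge7\gamma/8,\qquad\langle\Gamma,W\rangle\le\gamma\|W\|/8+A_0.$$

Now induct along the run, starting from $W_0=0$. Suppose that all iterates before time $t$ have norm at most $R$, loss at most $L(0)$, and $z\ge K$. Lemma 3 gives $L(W_t)\le L(0)$. Lemma 2, with $\theta=\gamma/4$ and $B=A_0+1$, gives
$$\|W_t\|\le R,\qquad S_t\le\tfrac98\Lambda_t\le54(A_0+1)/\gamma^2.$$
Since $S_t\to\infty$, there is a first iterate with $z<K$. It satisfies these bounds, so it has the claimed error. ∎

### B.2 Proof of Proposition 1

Take $x_\tau=(1,g_\tau/4,r_\tau/8)$, $u=(0,0,8)$ and $y=1$. The tokens are of three kinds:

- one token with $(g,r)=(1,1)$;
- $N$ tokens, including $x_1$, with $(g,r)=(0,0)$;
- $N$ tokens with $(g,r)=(-1,6/N)$.

The second coordinate separates the optimal token with margin $1/4$. The bounds on $\vartheta$ and $\kappa$ follow from $6/N\le1/2$.

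Let $s$, $q_0$ and $q_1$ be the total attention on the three kinds. We show that $Ns\le q_0\le q_1$ at all times. This holds with equality at $W_0=0$.

By (2), one step changes the logit of token $\tau$ by a common positive multiple of $g_\tau\mathrm{Cov}(r,g)+r_\tau\mathrm{Var}(r)/4$. The moments are taken under the attention weights. When $Ns\le q_0\le q_1$,
$$\mathrm{Cov}(r,g)=sq_0+2\big(1-\tfrac6N\big)sq_1-\tfrac6Nq_0q_1\le-\tfrac3Nq_0q_1,$$
$$\mathrm{Var}(r)=sq_0+\big(1-\tfrac6N\big)^2sq_1+\tfrac{36}{N^2}q_0q_1\le\tfrac5Nq_0q_1.$$
So the optimal logit decreases, the logits of the second kind are unchanged, and those of the third kind increase. The inequalities persist, and the optimal token is never the unique most attended token. ∎
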